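\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\fix}{Fix}
\newcommand{\HH}{\mathcal H}
\newcommand{\step}[1]{\medskip\noindent\underline{\emph{Step #1.}}}

\begin{document}
\title{\Large\textbf{Overrelaxed Projections in Arbitrary Order: the Sharp Exponent Is Capped by the Squared Condition Number}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolobov, Reich and Zalas proved that, under an interior point condition, an overrelaxed method with boundedly linearly regular cutters terminates if its control is intermittent and its overrelaxations $r_k$ decrease to zero more slowly than every geometric sequence. We determine what survives when violated constraints may be selected in any order and only correction steps are counted. Suppose that there are at most $m$ constraints in a Hilbert space $\HH$, that they contain a common ball of radius $\rho\geq r_0$ with a feasible center, and that the starting point is at distance less than $\kappa\rho$ from this center, where $\kappa>1$. Put $p=\min\{m,\dim\HH,\lceil\kappa^2\rceil-1\}$. A sequence $r_k\downarrow0$ guarantees termination for all such problems, orders and admissible relaxation parameters if and only if it obeys no bound $r_k\leq cq^{k^{1/p}}$ with $q\in(0,1)$. The counterexamples use underrelaxed projections onto half-spaces. For cutters that are H\"older regular with exponent $\theta<1$, the critical rate is $k^{-1/(1-\theta^p)}$, with the same $p$.
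\end{abstract}

\section{Introduction}

Let $Q$ be a closed and convex subset of a real Hilbert space $\HH\neq\{0\}$ and let $T_i\colon\HH\to\HH$, $i\in I:=\{1,\ldots,m\}$, be cutters, such as metric or subgradient projections. The associated convex feasibility problem reads:
\begin{equation}\label{cfp}
 \text{Find}\quad x\in C\cap Q,\quad\text{where}\quad C:=\bigcap_{i\in I}C_i\quad\text{and}\quad C_i:=\fix T_i.
\end{equation}
One can solve \eqref{cfp} in finitely many steps by moving slightly beyond the points $T_i(x_k)$. This idea appears in \cite{DPI88,Pol01,CCP11,BWWX15}. Kolobov, Reich and Zalas \cite{KRZ20,KRZ21} gave it the general form
\begin{equation}\label{method}
 x_0\in Q,\quad x_{k+1}:=P_Q\Bigg(x_k+\alpha_k\sum_{i\in J_k}\lambda_{i,k}
 \Big(\|T_i(x_k)-x_k\|+\frac{r_k}{\varphi_i(x_k)}\Big)\frac{T_i(x_k)-x_k}{\|T_i(x_k)-x_k\|}\Bigg).
\end{equation}
Here the nonempty sets $I_k\subset I$ form the \emph{control}, and
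\[
 J_k:=\{i\in I_k\colon x_k\notin C_i\}
\]
lists the selected constraints that are violated. The positive weights $\lambda_{i,k}$, $i\in I_k$, add up to one, $\alpha_k\in(0,2]$ is a relaxation parameter, $r_k\geq0$ is an \emph{overrelaxation}, and $\varphi_i\colon\HH\to(0,\infty)$ is a scaling functional. The method \emph{terminates}, or converges finitely, if some $x_k$ lies in $C\cap Q$.

Two termination theorems for bounded trajectories, both assuming $\interior(C)\cap Q\neq\emptyset$, are our starting point. The first one \cite[Theorem 4.7]{KRZ20} allows every repetitive control, provided that the overrelaxation is updated only at \emph{correction steps}, that is, when $J_k\neq\emptyset$. It requires $\sum_k r_k=\infty$, as do the more recent circumcenter methods of \cite{BBILS,GBH26}. The second one \cite[Theorem 3.1]{KRZ21} allows every $r_k\downarrow0$ that is slower than all geometric sequences, and thus many summable sequences. In return, it requires an intermittent control and boundedly linearly regular operators. The introduction of \cite{KRZ21} points out both restrictions.

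We find the exact price of removing the first restriction, both for linearly regular and for H\"older regular operators. To describe it, let $\varphi_i=1$, let $B(z,\rho)\subset C$ with $z\in Q$ and $\rho\geq r_0$, and let $\|x_0-z\|<\kappa\rho$. The number $\kappa>1$ plays the role of a condition number. Set
\begin{equation}\label{p}
 p:=\min\big\{m,\ \dim\HH,\ \lceil\kappa^2\rceil-1\big\}.
\end{equation}
Let the operators be boundedly H\"older regular with exponent $\theta\in(0,1]$, where $\theta=1$ means linear regularity, and count only correction steps. We prove in Corollary \ref{cor:iff} that a sequence $r_k\downarrow0$ guarantees termination for all such problems, all repetitive controls, and all relaxation parameters and weights that are bounded away from zero, if and only if it satisfies \emph{no} estimate of the form
\begin{equation}\label{fast}
 r_k\leq\begin{cases}c\,q^{k^{1/p}},&\text{if }\theta=1,\\[2pt]
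 c\,(k+1)^{-1/(1-\theta^p)},&\text{if }\theta<1,\end{cases}
 \qquad k=0,1,2,\ldots,
\end{equation}
with $c>0$ and $q\in(0,1)$. Sufficiency follows from Theorem \ref{thm:upper}, which also covers general $\varphi_i$. Necessity follows from Theorem \ref{thm:lower}. Its examples consist of $p$ half-spaces, a small constant relaxation parameter and the rule ``select the first violated constraint''.

The third term in \eqref{p} is the least expected one. The condition number usually affects only the constants in a rate. Here it caps the exponent, however large $m$ and $\dim\HH$ are, and the cap jumps at $\kappa=\sqrt2,\sqrt3,\sqrt4,\ldots$. For instance, let $\theta=1$, $m\geq2$ and $\dim\HH\geq2$. Then the decay condition of \cite{KRZ21} remains sufficient under repetitive control exactly when $\kappa\leq\sqrt2$. For every larger $\kappa$, two half-planes defeat the sequence $r_k=\exp(-\sqrt k)$. On the other hand, for $\theta=1$ the summable sequences $r_k=(k+1)^{-a}$, $a>1$, work for every $p$. For a fixed $\theta<1$, each of them fails once $p$ is large enough.

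Our positive result rests on a bound for the number of steps of length at least $t$. The closest earlier bound is that of G\"unt\"urk and Thao \cite[Proposition 5.1]{GT}, who obtained $O(|\log t|^m)$ for unrestricted products of relaxed projections onto $m$ innately regular subspaces. Bauschke and Tung \cite{BT26} extended the underlying summability theorem to polyhedral cones and showed that it fails for general convex sets. Theorem \ref{thm:upper} applies to $r_k=0$ as well. It shows that a common interior point restores a polylogarithmic bound for any finite family of closed and convex sets, with $p$ in place of $m$.

Several ingredients of the proof are borrowed. Lemma \ref{lem:basic} is a variant of \cite[Lemmas 3.1 and 3.2]{KRZ20}, and moving the reference point towards an interior point goes back to \cite{GPR67}. Induction on the number of sets is also used in \cite{GT}. Lemma \ref{lem:obtuse} combines the computation in Novikoff's perceptron theorem \cite{Nov62} with a familiar argument about obtuse vectors \cite[Section 10.1]{Hum72}. The main new observation is that nested phases of a trajectory, taking place on well separated scales, move in almost pairwise obtuse directions.

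Section \ref{sec:pre} contains definitions and two lemmas. The termination theorem is proved in Section \ref{sec:upper}. In Section \ref{sec:lower} we construct the examples and deduce the characterization.

\section{Preliminaries}\label{sec:pre}

We denote by $B(z,\rho)$ the closed ball and by $d(x,C)$ the distance from $x$ to $C$. The notation $r_k\downarrow0$ means that $\{r_k\}_{k=0}^\infty\subset[0,\infty)$ is nonincreasing and tends to zero.

\begin{definition}
Let $p\geq1$ be any integer and let $\theta\in(0,1]$. A sequence $r_k\downarrow0$ is \emph{$(p,\theta)$-fast} if \eqref{fast} holds for some $c>0$ and $q\in(0,1)$.
\end{definition}

A sequence is $(p,\theta)$-fast if and only if one of its tails is. Multiplying the sequence by a positive number changes only $c$.

\subsection{Regular cutters}

\begin{definition}
Let $T\colon\HH\to\HH$ satisfy $\fix T\neq\emptyset$. We say that $T$ is
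\begin{enumerate}[(i)]
\item a \emph{cutter} if $\langle y-T(x),x-T(x)\rangle\leq0$ for all $x\in\HH$ and $y\in\fix T$;
\item \emph{boundedly H\"older regular with exponent} $\theta\in(0,1]$, or \emph{$\theta$-regular} for short, if for every bounded set $S$ there is $A_S>0$ such that $d(x,\fix T)\leq A_S\|T(x)-x\|^\theta$ for all $x\in S$.
\end{enumerate}
\end{definition}

See \cite{Ceg12} for (i) and \cite{BLT17} for (ii). The fixed point set of a cutter is closed and convex, and every firmly nonexpansive operator with a fixed point is a cutter. The $1$-regular operators are the boundedly linearly regular operators of \cite{KRZ21}. They include all metric projections.

\subsection{Control sequences}

A control is \emph{repetitive} if each $i\in I$ belongs to infinitely many $I_k$. It is \emph{intermittent} if, in addition, the gaps between these occurrences are bounded. A repetitive control can waste any number of steps on satisfied constraints while $r_k$ decays. For this reason one replaces $r_k$ in \eqref{method} by $r_{[k]}$, where
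\[
 [k]:=\#\{n<k\colon J_n\neq\emptyset\}
\]
is the \emph{correction counter} of \cite{Pol01,KRZ20}. Without it, termination can fail even for a divergent series of overrelaxations \cite[Example 5.7]{KRZ20}.

\begin{definition}
The control is \emph{active} along a trajectory if $J_k\neq\emptyset$ whenever $x_k\notin C$.
\end{definition}

\begin{remark}\label{rem:counter}
Consider a trajectory generated by a repetitive control with the correction counter, and suppose that it never enters $C$. It has infinitely many correction steps, since otherwise it would stay at a point violating a constraint that is selected later. Deleting the other steps gives a nonterminating trajectory of \eqref{method} with an active control and overrelaxations $r_0,r_1,\ldots$. Hence termination results for active controls apply to repetitive controls with the counter. They also apply almost surely to i.i.d.\ controls with the counter, provided that every index has positive probability. Conversely, for an active control we have $[k]=k$ until termination.
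\end{remark}

\subsection{Two inequalities}

For $i\in J_k$, put
\[
 u_{i,k}:=\frac{T_i(x_k)-x_k}{\|T_i(x_k)-x_k\|}\qquad\text{and}\qquad
 s_{i,k}:=\|T_i(x_k)-x_k\|+\frac{r_k}{\varphi_i(x_k)}.
\]
We call $\ell_k:=\alpha_k\sum_{i\in J_k}\lambda_{i,k}s_{i,k}$ the \emph{size} of step $k$. Since $x_k\in Q$ and $P_Q$ is nonexpansive,
\begin{equation}\label{size}
 \|x_{k+1}-x_k\|\leq\ell_k.
\end{equation}

\begin{lemma}\label{lem:basic}
Assume that $B(z,\rho)\subset C$, $z\in Q$, $J_k\neq\emptyset$ and $\varphi_i(x_k)\geq\delta>0$ for $i\in J_k$. Let $x\in Q$, $\gamma\in[0,1]$ and $y:=(1-\gamma)x+\gamma z$. Then
\[
 \|x_{k+1}-y\|^2\leq\|x_k-y\|^2+2\ell_k\Big((1-\gamma)\max_{i\in J_k}d(x,C_i)-\gamma\rho+\frac{r_k}\delta\Big).
\]
\end{lemma}

\begin{proof}
For $i\in J_k$, the function $g_i:=\langle u_{i,k},T_i(x_k)-\cdot\,\rangle$ is affine and $1$-Lipschitz. It is nonpositive on $C_i$ because $T_i$ is a cutter. Hence $g_i(x)\leq d(x,C_i)$ and $g_i(z)=g_i(z-\rho u_{i,k})-\rho\leq-\rho$, so that $g_i(y)\leq(1-\gamma)d(x,C_i)-\gamma\rho$. Using $y\in Q$, the convexity of $\|\cdot\|^2$ and $\alpha_k^2\leq2\alpha_k$, we get
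\begin{align*}
 \|x_{k+1}-y\|^2-\|x_k-y\|^2
 &\leq2\alpha_k\sum_{i\in J_k}\lambda_{i,k}s_{i,k}\langle u_{i,k},x_k-y\rangle+2\alpha_k\sum_{i\in J_k}\lambda_{i,k}s_{i,k}^2\\
 &=2\alpha_k\sum_{i\in J_k}\lambda_{i,k}s_{i,k}\Big(g_i(y)+\frac{r_k}{\varphi_i(x_k)}\Big),
\end{align*}
and the assertion follows.
\end{proof}

\begin{lemma}\label{lem:obtuse}
Let $\zeta\in\HH$ and $\eta\in(0,1)$. Assume that $w_1,\ldots,w_{p+1}\in\HH$ satisfy $\|w_j\|\leq1$, $\langle w_j,\zeta\rangle\geq1-\eta$ and $\langle w_j,w_l\rangle\leq\eta$ for $j\neq l$. Then:
\begin{enumerate}[(i)]
\item $(p+1)(1-\eta)^2\leq(1+p\eta)\|\zeta\|^2$.
\item If $\eta\|\zeta\|^2<(1-\eta)^2$, then $w_1,\ldots,w_{p+1}$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $w:=\sum_jw_j$ satisfies $\langle w,\zeta\rangle\geq(p+1)(1-\eta)$ and $\|w\|^2\leq(p+1)(1+p\eta)$. The Cauchy--Schwarz inequality gives (i).

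A nontrivial linear relation can be written as $v:=\sum_{j\in P}c_jw_j=\sum_{l\in N}c_lw_l$, where $P$ and $N$ are disjoint, the coefficients are positive and $\sum_Nc_l\leq\sum_Pc_j=1$. The set $N$ may be empty. Taking the inner product of the two expressions gives $\|v\|^2\leq\eta$, while the first expression gives $\langle v,\zeta\rangle\geq1-\eta$. Thus $(1-\eta)^2\leq\eta\|\zeta\|^2$, which proves (ii).
\end{proof}

\section{Finite Convergence}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\{x_k\}_{k=0}^\infty$ be a bounded trajectory of \eqref{method}, let $p\geq1$ be an integer and let $\theta\in(0,1]$. Assume that
\begin{enumerate}[(i)]
\item $B(z,\rho)\subset C$ for some $z\in Q$ and $\rho>0$.
\item $r_k\downarrow0$.
\item On every bounded set, each $\varphi_i$ is bounded above and bounded away from zero.
\item $\alpha_k\in[\varepsilon,2]$ and $\lambda_{i,k}\geq\varepsilon$ for some $\varepsilon>0$, all $k$ and all $i\in I_k$.
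\item The control is active.
\item The cutters $T_i$ are $\theta$-regular.
\item At least one of the following three conditions holds:
\[
 m\leq p,\qquad\dim\HH\leq p,\qquad\liminf_{k\to\infty}\|x_k-z\|<\rho\sqrt{p+1}.
\]
\end{enumerate}
Then there is $M>0$, which may depend on the trajectory, such that for all $t\in(0,1]$,
\begin{equation}\label{count}
 \#\{k\colon\|x_{k+1}-x_k\|\geq t\}\leq M\Phi(t),\quad\text{where}\quad
 \Phi(t):=\begin{cases}(1+\log(1/t))^p,&\text{if }\theta=1,\\ t^{\theta^p-1},&\text{if }\theta<1.\end{cases}
\end{equation}
Moreover, if $\{r_k\}_{k=0}^\infty$ is not $(p,\theta)$-fast, then $x_k\in C\cap Q$ for some $k$.
\end{theorem}

\begin{proof}
A trajectory that enters $C$ is constant from then on, and both assertions are clear in this case. Suppose therefore that $x_k\notin C$ for all $k$. By (v), we have $J_k\neq\emptyset$ and $\ell_k>0$ for all $k$. We will prove \eqref{count} and show that $\{r_k\}$ is $(p,\theta)$-fast. Neither statement is affected by deleting finitely many initial steps.

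Choose $\delta,\Delta>0$ with $\delta\leq\varphi_i(x_k)\leq\Delta$ for all $i$ and $k$. Put $R:=\sup_k\|x_k-z\|\geq\rho$ and $K:=2R^2/\rho^2$. Lemma \ref{lem:basic} with $\gamma=1$ gives
\begin{equation}\label{fejer}
 \|x_{k+1}-z\|^2\leq\|x_k-z\|^2-2\ell_k(\rho-r_k/\delta).
\end{equation}
Hence $\sum_k\ell_k<\infty$ and, by \eqref{size}, the trajectory converges in norm to some $x_\infty$. Let $\zeta:=(z-x_\infty)/\rho$. The third condition in (vii) says that $\|\zeta\|^2<p+1$. Fix $\eta\in(0,1)$ so small that
\begin{equation}\label{eta1}
 K\eta<1\qquad\text{and}\qquad\eta\|\zeta\|^2<(1-\eta)^2
\end{equation}
and, in the case where $\|\zeta\|^2<p+1$, also
\begin{equation}\label{eta2}
 (1+p\eta)\|\zeta\|^2<(p+1)(1-\eta)^2.
\end{equation}
After deleting initial steps, we may assume that
\begin{equation}\label{tail}
 \sum_{k=0}^\infty\ell_k\leq\min\Big\{1,\frac{\eta\rho}2\Big\}\qquad\text{and}\qquad\frac{r_0}\delta\leq\frac{\eta\rho}2.
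\end{equation}
By (iv), for every $i\in J_k$ we have
\begin{equation}\label{lowersize}
 \ell_k\geq\varepsilon^2\big(\|T_i(x_k)-x_k\|+r_k/\Delta\big).
\end{equation}
Together with (vi) and $\ell_k\leq1$, this yields a constant $A$ such that
\begin{equation}\label{reg}
 d(x_k,C_i)\leq A\ell_k^\theta\quad\text{and}\quad r_k/\delta\leq A\ell_k^\theta\qquad\text{for all }k\text{ and all }i\in J_k.
\end{equation}

A \emph{window} is a set $W=[a,b):=\{a,\ldots,b-1\}$, where $0\leq a<b$ are integers. Its length, index set, direction and midpoint are
\[
 L(W):=\sum_{k\in W}\ell_k,\qquad J(W):=\bigcup_{k\in W}J_k,\qquad
 w(W):=\frac{x_b-x_a}{L(W)},\qquad\bar x(W):=\frac{x_a+x_b}2.
\]
By \eqref{size}, $\|w(W)\|\leq1$. We measure how much the point $x_n$ violates the constraints used in $W$ by
\[
 D_n(W):=\max_{i\in J(W)}d(x_n,C_i)+r_n/\delta.
\]

\step1 We claim that for every window $W=[a,b)$ and every $n\leq a$,
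\begin{gather}
 \langle w(W),\bar x(W)-x_n\rangle\leq D_n(W),\label{s1a}\\
 \langle w(W),\zeta\rangle\geq1-\eta,\label{s1b}\\
 L(W)\leq KD_a(W).\label{s1c}
\end{gather}
For every $y\in\HH$, we have the identity
\begin{equation}\label{identity}
 \|x_b-y\|^2-\|x_a-y\|^2=2L(W)\langle w(W),\bar x(W)-y\rangle.
\end{equation}
Let $y=(1-\gamma)x_n+\gamma z$ with $\gamma\in[0,1]$. Summing the inequality of Lemma \ref{lem:basic} over $k\in W$ and using $r_k\leq r_n$, we obtain
\begin{equation}\label{summed}
 \|x_b-y\|^2-\|x_a-y\|^2\leq2L(W)\big(D_n(W)-\gamma\rho\big).
\end{equation}
The choice $\gamma=0$ gives \eqref{s1a}. Summing \eqref{fejer} and using \eqref{identity} gives $\langle w(W),z-\bar x(W)\rangle\geq\rho-r_0/\delta$. By \eqref{tail}, both $r_0/\delta$ and $\|\bar x(W)-x_\infty\|$ are at most $\eta\rho/2$, and \eqref{s1b} follows.

Let $D:=D_a(W)$, which is positive because $J_a\neq\emptyset$. If $D>\rho/2$, then \eqref{s1c} follows from \eqref{tail}. Otherwise, \eqref{summed} with $n=a$ and $\gamma=2D/\rho$ gives $2L(W)D\leq\|x_a-y\|^2\leq4D^2R^2/\rho^2$, which is \eqref{s1c}.

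\step2 We show that there is $B\geq1$ such that, for every $s\in(0,1]$ and every window $W=[a,b)$,
\begin{equation}\label{s2}
 \max_{k\in W}\ell_k\leq s\quad\Longrightarrow\quad L(W)\leq Bs^\theta\ \text{ and }\ D_a(W)\leq Bs^\theta.
\end{equation}
Let $a=k_1<\cdots<k_h$ be those $k\in W$ for which $J_k$ contains an index not used earlier in $W$. Then $h\leq m$. Put $k_{h+1}:=b$, $W_j:=[a,k_{j+1})$, $L_j:=L(W_j)$ and $L_0:=0$. Every $i\in J(W_j)$ belongs to some $J_{k_l}$ with $l\leq j$. By \eqref{size} and \eqref{reg},
\[
 d(x_a,C_i)\leq\|x_a-x_{k_l}\|+d(x_{k_l},C_i)\leq L_{j-1}+As^\theta.
\]
We also have $r_a/\delta\leq As^\theta$. Thus $D_a(W_j)\leq L_{j-1}+2As^\theta$ and, by \eqref{s1c}, $L_j\leq K(L_{j-1}+2As^\theta)$. At most $m$ applications of these inequalities give \eqref{s2}, with $B$ depending only on $A$, $K$ and $m$.

\step3 We define the \emph{depth} of a window recursively. Every window has depth at least $1$. A window has depth at least $j+1$ if it contains adjacent windows $U=[a,b)$ and $V=[b,b')$ such that $V$ has depth at least $j$ and
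\begin{equation}\label{depth}
 L(V)+D_a(V)\leq\eta L(U).
\end{equation}
Enlarging a window cannot decrease its depth. We claim that every window has depth at most $p$.

Suppose that a window $V_0$ has depth at least $p+1$. Then for $j=1,\ldots,p$, there are adjacent windows $U_j=[a_j,b_j)$ and $V_j$ which lie in $V_{j-1}$ and satisfy \eqref{depth}. We show that all three conditions in (vii) fail.

If $J(U_j)\subset J(V_j)$, then \eqref{s1c} and \eqref{depth} give $L(U_j)\leq KD_{a_j}(V_j)\leq K\eta L(U_j)$, contrary to \eqref{eta1}. Therefore
\[
 J(V_0)\supsetneq J(V_1)\supsetneq\cdots\supsetneq J(V_p)\neq\emptyset,
\]
and so $m\geq p+1$.

Next, put $U_{p+1}:=V_p$ and $w_j:=w(U_j)$ for $j=1,\ldots,p+1$. Let $j<l$. Since $U_l\subset V_j$ and $V_j$ begins at $b_j$, we have $\|\bar x(U_l)-x_{b_j}\|\leq L(V_j)$ and $D_{a_j}(U_l)\leq D_{a_j}(V_j)$. Applying \eqref{s1a} to $U_l$ with $n=a_j$, we get
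\begin{align*}
 L(U_j)\langle w_l,w_j\rangle
 &=\langle w_l,x_{b_j}-\bar x(U_l)\rangle+\langle w_l,\bar x(U_l)-x_{a_j}\rangle\\
 &\leq L(V_j)+D_{a_j}(V_j)\leq\eta L(U_j).
\end{align*}
Thus $\langle w_l,w_j\rangle\leq\eta$. In view of \eqref{s1b}, Lemma \ref{lem:obtuse} applies. Its second part and \eqref{eta1} give $\dim\HH\geq p+1$. Its first part and \eqref{eta2} give $\|\zeta\|^2\geq p+1$. This contradicts (vii) and proves the claim.

\step4 Let $W$ be a window of depth exactly $j$ and let $s\in(0,1]$. An \emph{$s$-run} is a maximal subwindow of $W$ all of whose steps have size at most $s$. We call it \emph{deep} if its depth is also $j$. Put $G:=3\cdot2^mB/\eta$. We claim that
\begin{equation}\label{s4}
 \text{there are at most $Gs^{\theta-1}$ deep $s$-runs, and their total length is at most $Gs^\theta$.}
\end{equation}
Group the deep $s$-runs according to their index sets. There are fewer than $2^m$ groups. Let $V'$ and $V$ be the first and the last run of a group, and let them begin at $a$ and $b$, respectively. By \eqref{s2},
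\[
 L(V)\leq Bs^\theta\qquad\text{and}\qquad D_a(V)=D_a(V')\leq Bs^\theta.
\]
If $V'\neq V$, then $U:=[a,b)$ satisfies $L(U)<2Bs^\theta/\eta$. Indeed, otherwise \eqref{depth} would hold and $W$ would have depth at least $j+1$. Each run of the group other than $V$ lies in $U$, and is immediately followed by a step of $U$ of size greater than $s$. Hence the group has at most $1+2Bs^{\theta-1}/\eta\leq3Bs^{\theta-1}/\eta$ members, and its total length is at most $3Bs^\theta/\eta$. The same bounds hold if $V'=V$. Summing over the groups gives \eqref{s4}.

\step5 We now count the steps. Fix $t\in(0,1]$ and write $\Sigma(E):=\sum_{k\in E}\min\{\ell_k,t\}$. Put $S_0:=t$ and, for $j\geq1$,
\[
 S_j:=\sup\big(\{t\}\cup\{\Sigma(W)\colon W\text{ is a window of depth at most }j\}\big).
\]
By \eqref{tail}, $t\leq S_{j-1}\leq S_j\leq1$. Let $W$ have depth exactly $j$ and let $E_\nu$ be the union of its deep $2^{-\nu}$-runs. Since depth is monotone, $W=E_0\supset E_1\supset E_2\supset\cdots$.

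Let $s=2^{-\nu}$. By \eqref{s4}, the set $E_\nu$ contains at most $2Gs^{\theta-1}$ steps of size greater than $s/2$. Removing them cuts $E_\nu$ into at most $3Gs^{\theta-1}$ pieces, each of which is an $(s/2)$-run. The deep pieces form $E_{\nu+1}$. Every other piece has depth at most $j-1$ and contributes at most $S_{j-1}$ to $\Sigma$. Every removed step contributes at most $t\leq S_{j-1}$. Therefore $\Sigma(E_\nu\setminus E_{\nu+1})\leq5Gs^{\theta-1}S_{j-1}$. Using \eqref{s4} once more to bound $\Sigma(E_N)$, we obtain
\[
 \Sigma(W)\leq5GS_{j-1}\sum_{\nu=0}^{N-1}2^{\nu(1-\theta)}+G\,2^{-N\theta}\qquad\text{for every }N\geq0.
\]
Take $N:=\lceil\log_2(1/S_{j-1})\rceil\leq1+\log_2(1/t)$. It follows that, for some $G'\geq1$ depending only on $G$ and $\theta$,
\[
 S_j\leq G'(1+\log(1/t))S_{j-1}\quad\text{if }\theta=1,\qquad\qquad S_j\leq G'S_{j-1}^\theta\quad\text{if }\theta<1.
\]
Consequently, $S_p\leq Mt\Phi(t)$, where $M$ does not depend on $t$. By Step 3, this bounds $\Sigma(W)$ for every window $W$. Hence
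\begin{equation}\label{countsize}
 \#\{k\colon\ell_k\geq t\}\leq M\Phi(t),
\end{equation}
and \eqref{count} follows from \eqref{size}.

Finally, let $r_k>0$ and $t_k:=\varepsilon^2r_k/\Delta$. By \eqref{lowersize} and (ii), we have $t_k\leq\ell_n\leq1$ for $n=0,\ldots,k$. Thus \eqref{countsize} gives $k+1\leq M\Phi(t_k)$. This implies that $t_k\leq\exp(1-(k/M)^{1/p})$ if $\theta=1$, and that $t_k\leq(M/(k+1))^{1/(1-\theta^p)}$ if $\theta<1$. Hence $\{r_k\}$ is $(p,\theta)$-fast, as required.
\end{proof}

\begin{remark}
\begin{enumerate}[(a)]
\item For a repetitive control with the counter, the limit $x_\infty$ of a nonterminating trajectory lies in $C\cap Q$. Indeed, whenever an index $i$ is selected, either the current point belongs to $C_i$ or \eqref{reg} applies. Hence (vii) may be replaced by the inclusion $C\cap Q\subset\interior B(z,\rho\sqrt{p+1})$, which does not involve the starting point.

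\item Although $p$ can be independent of $m$, the number of constraints must be finite. Let $r_k>0$ be summable and put $x_k:=2\sum_{n\geq k}r_n$ and $C_k:=(-\infty,x_k-r_k]\subset\mathbb R$. Then $\{x_k\}$ is generated by \eqref{method} with $Q=\mathbb R$, $I_k=\{k\}$, $T_k=P_{C_k}$ and $\alpha_k=\varphi_k=1$, and it never enters $C=(-\infty,0]$. The constant $M$ in our proof grows at least exponentially with $m$, and we make no claim that it is optimal.
\end{enumerate}
\end{remark}

\section{Lack of Finite Convergence}\label{sec:lower}

We now show that the decay condition of Theorem \ref{thm:upper} cannot be weakened, even when all three conditions in (vii) hold at once.

\begin{theorem}\label{thm:lower}
Let $p\geq1$ be an integer with $p\leq\dim\HH$, let $\kappa>\sqrt p$ and let $\theta\in(0,1]$. Assume that $r_k\downarrow0$ is $(p,\theta)$-fast. Then there are half-spaces $C_1,\ldots,C_p$, operators $T_i$ with $\fix T_i=C_i$, a number $\alpha\in(0,1/16]$ and a point $x_0$ such that:
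\begin{enumerate}[(i)]
\item Each $T_i$ is firmly nonexpansive and $\theta$-regular. If $\theta=1$, then $T_i=P_{C_i}$.
\item There is a ball $B(z,\rho)\subset C$ with $\rho\geq r_0$ and $\|x_0-z\|<\kappa\rho$.
\item Method \eqref{method} with $Q=\HH$, $\varphi_i=1$, $\alpha_k=\alpha$ and
\[
 I_k=\{i_k\},\qquad i_k:=\min\{i\colon x_k\notin C_i\},
\]
does not terminate.
\item If $p=1$, or if $\{r_k\}$ is not $(p-1,\theta)$-fast, then the control in (iii) is repetitive.
\end{enumerate}
The number $\alpha$ depends only on $p$ and on the ratio $q$ in \eqref{fast}.
\end{theorem}

\begin{proof}
Choose $\mu\in(0,1/p)$ so small that $p/(1-(p-1)\mu)<\kappa^2$. The $p\times p$ matrix with diagonal entries $1$ and all other entries $-\mu$ is positive definite. It is therefore the Gram matrix of linearly independent unit vectors $a_1,\ldots,a_p\in\HH$. Put
\[
 C_i:=\{x\colon\langle a_i,x\rangle\leq0\}\qquad\text{and}\qquad T_i(x):=x-\psi(\langle a_i,x\rangle)a_i,
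\]
where $\psi(v):=0$ for $v\leq0$ and $\psi(v):=\theta\min\{v,v^{1/\theta}\}$ for $v>0$. The function $\psi$ is nondecreasing and $1$-Lipschitz, so $T_i$ is firmly nonexpansive. Since $d(x,C_i)=\max\{\langle a_i,x\rangle,0\}$, the rest of (i) follows as well.

The vector $z_1:=-\sum_ia_i/(1-(p-1)\mu)$ satisfies $\langle a_i,z_1\rangle=-1$ for all $i$, and $\|z_1\|^2=p/(1-(p-1)\mu)<\kappa^2$. Thus $B(\rho z_1,\rho)\subset C$ for all $\rho>0$. Whatever $x_0$ is, (ii) holds with $z:=\rho z_1$ once $\rho$ is large enough.

If $\theta<1$, let $\alpha:=1/16$. If $\theta=1$, choose $\alpha\in(0,1/16]$ such that
\begin{equation}\label{alpha}
 q^{1/(16\alpha)}\leq2^{-p}.
\end{equation}
For $\sigma>0$, replacing $x_0$, $r_k$ and $T_i$ by $\sigma x_0$, $\sigma r_k$ and $\sigma T_i(\cdot/\sigma)$ multiplies the trajectory by $\sigma$. It preserves the sets $C_i$ and property (i). Hence we may assume that the constant $c$ in \eqref{fast} is as small as we wish in terms of $p$, $\theta$, $\mu$ and $\alpha$.

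Write $v_i^k:=\langle a_i,x_k\rangle$ and choose $x_0$ so that $(v_1^0,\ldots,v_p^0)=(0,\ldots,0,1)$. We call $k$ a \emph{$j$-step} if $i_k=j$. At such a step,
\begin{equation}\label{rec}
 \ell_k=\alpha\big(\psi(v_j^k)+r_k\big),\qquad v_j^{k+1}=v_j^k-\ell_k,\qquad v_i^{k+1}=v_i^k+\mu\ell_k\quad(i\neq j).
\end{equation}
Suppose, contrary to (iii), that the method terminates, and consider only the steps made before termination. For $\tau>0$, we say that time $k$ is \emph{$\tau$-good} if $r_k\leq\tau$ and $v_i^k\geq-\tau$ for all $i$. By \eqref{rec} and the inequality $\psi(v)\leq v$ for $v>0$, all times after a $\tau$-good time are $\tau$-good. For $s>0$, put
\[
 n(s):=\frac{s}{4\alpha\psi(2s)}\geq\frac1{8\alpha}\geq2\qquad\text{and}\qquad f(s):=\frac{\mu\alpha}3\psi(s)\leq\psi(s)\leq s.
\]

\step1 Let $a<b$ and let time $a$ be $\tau$-good. Assume that $\psi(s)\geq\tau$, $v_j^a\geq3s/2$ and $v_j^b\leq s$. We claim that $[a,b)$ contains at least $n(s)$ $j$-steps $k$ with $v_j^k\in(s,2s]$.

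Indeed, at a $j$-step $k\geq a$ with $v_j^k>s$, we have $r_k\leq\psi(v_j^k)$. Hence
\begin{equation}\label{small}
 \ell_k\leq2\alpha\psi(v_j^k)\qquad\text{and}\qquad v_j^{k+1}\geq\tfrac34v_j^k.
\end{equation}
Every $\xi\in(s,3s/2)$ lies in an interval $(v_j^{k+1},v_j^k]$ with $k\in[a,b)$. By \eqref{rec}, this $k$ is a $j$-step, and \eqref{small} shows that $s<v_j^k<2s$. Each such interval has length at most $2\alpha\psi(2s)$, and together they cover an interval of length $s/2$. The claim follows.

\step2 A \emph{$j$-block} consists of a $j$-step and the maximal string of steps with indices smaller than $j$ that immediately follows it. Distinct $j$-blocks are disjoint, and a $(j-1)$-block that starts inside a $j$-block is contained in it. By the selection rule, at the end of a $j$-block we have $v_i\leq0$ for all $i<j$.

Let $N_j(s,\tau)\geq1$ be the least number of steps in a $j$-block that starts at a $\tau$-good time $k$ with $v_j^k>s$. We set $N_j(s,\tau):=\infty$ if there is no such block. Let $j\geq2$, and let $F$ be a finite set of numbers $s'\in(0,f(s)]$ such that $\psi(s')\geq\tau$ and the intervals $(s',2s']$ are disjoint. We claim that
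\begin{equation}\label{blocks}
 N_j(s,\tau)\geq\sum_{s'\in F}n(s')\,N_{j-1}(s',\tau).
\end{equation}
Take a $j$-block as above and let $s'\in F$. Then $\tau\leq s'\leq f(s)$, so \eqref{rec} gives
\[
 v_{j-1}^{k+1}\geq-\tau+\mu\alpha\psi(s)=3f(s)-\tau\geq2s'.
\]
At the end of the block, $v_{j-1}\leq0$. By Step 1, the block contains at least $n(s')$ $(j-1)$-blocks that start with $v_{j-1}\in(s',2s']$. Different $s'$ give different blocks, and \eqref{blocks} follows.

\step3 For $h=0,1,2,\ldots$, let $s_h:=2^{-h}$. For $h\geq1$, we define $\tau_h\in(0,f(s_h)]$ and estimate
\[
 Y_h:=\tfrac12\,n(s_h)\,N_p(s_h,\tau_h).
\]

\emph{Case $\theta=1$.} Here $n(s)=n:=1/(8\alpha)$. Choose $\beta>0$ with $2^{-\beta}=\mu\alpha/3$, so that $f(s)=2^{-\beta}s$, and put $\tau_h:=2^{-p(h+\beta)}$. We have
\[
 N_j(s,\tau_h)\geq(nh)^{j-1}\qquad\text{whenever }s\geq2^{(j-1)(h+\beta)}\tau_h.
\]
This is clear for $j=1$. The induction step is \eqref{blocks} with $F=\{2^{-\beta-l}s\colon l=0,\ldots,h-1\}$. Taking $j=p$ and $s=s_h$, we get
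\begin{equation}\label{Ylin}
 Y_h\geq\tfrac12n^ph^{p-1}.
\end{equation}

\emph{Case $\theta<1$.} Let $f^l$ denote the $l$-th iterate of $f$ and put $\tau_h:=f^p(s_h)$. Below, $c_1,c_2,c_3>0$ depend only on $p$, $\theta$ and $\mu$. Since $\psi(v)=\theta v^{1/\theta}$ on $[0,1]$, we have $n(s)=c_1s/f(s)$ for $s\leq1/2$, and $\tau_h=c_2s_h^{1/\theta^p}$. Moreover, $\psi(f^l(s_h))\geq\tau_h$ for $l\leq p-1$. Applying \eqref{blocks} $p-1$ times, each time with $F=\{f(s)\}$, we get
\begin{equation}\label{Yhol}
 Y_h\geq\frac12\prod_{l=0}^{p-1}n\big(f^l(s_h)\big)=\frac{c_1^p}2\,\frac{s_h}{\tau_h}=c_3\,\tau_h^{\theta^p-1}.
\end{equation}

We now specify how small $c$ has to be. In both cases we require $c\leq\tau_1$. If $\theta<1$, we also require $c\,c_3^{-1/(1-\theta^p)}\leq2^{-1/\theta^p}$.

\step4 Let $k_h$ be the first time at which $v_p^k\leq s_h$. Since the method terminates, all these times exist and they form a bounded nondecreasing sequence. We prove by induction that, for all $h\geq0$,
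\begin{equation}\label{ind}
 v_p^{k_h}\geq\tfrac34s_h,\qquad v_i^{k_h}\geq0\ \text{ for all }i,\qquad r_{k_h}\leq\tau_{h+1}.
\end{equation}
This holds for $h=0$, because $k_0=0$ and $r_0\leq c\leq\tau_1$. Let $h\geq1$ and assume \eqref{ind} for all smaller indices. Then time $k_{h-1}$ is $\tau_h$-good and $v_p^{k_{h-1}}\geq3s_h/2$. In particular, $k_h>k_{h-1}$.

Step $k_h-1$ decreases $v_p$ from a value greater than $s_h$, so it is a $p$-step. Now \eqref{small} gives the first inequality in \eqref{ind}. For $i<p$, \eqref{rec} gives $v_i^{k_h}\geq3f(s_h)-\tau_h\geq0$, which proves the second one.

By Step 1, the set $[k_{h-1},k_h)$ contains at least $n(s_h)$ $p$-steps with $v_p>s_h$. Apart from step $k_h-1$, each of them starts a $p$-block contained in this set. As $n(s_h)-1\geq n(s_h)/2$, we obtain $k_h-k_{h-1}\geq Y_h$. The same argument applies to all earlier stages. If $\theta=1$, then \eqref{Ylin} and $2p\leq2^p$ give
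\[
 k_h\geq\frac{n^p}2\sum_{l=1}^hl^{p-1}\geq\frac{(nh)^p}{2p}\geq\Big(\frac{nh}2\Big)^p=\Big(\frac h{16\alpha}\Big)^p.
\]
By \eqref{alpha}, it follows that $r_{k_h}\leq c\,2^{-ph}\leq\tau_{h+1}$. If $\theta<1$, then \eqref{Yhol} gives
\[
 r_{k_h}\leq c\,Y_h^{-1/(1-\theta^p)}\leq c\,c_3^{-1/(1-\theta^p)}\tau_h\leq2^{-1/\theta^p}\tau_h=\tau_{h+1}.
\]
This completes the induction. We have shown along the way that the bounded sequence of integers $\{k_h\}$ is strictly increasing. This contradiction proves (iii).

\step5 It remains to prove (iv), which is obvious for $p=1$. By (ii) and Lemma \ref{lem:basic} with $\gamma=\delta=1$, the trajectory is bounded. Suppose that some index is selected only finitely often. Then a tail of the trajectory is a nonterminating trajectory, with an active control, for the remaining $p-1$ constraints. By Theorem \ref{thm:upper}, the sequence $\{r_k\}$ is $(p-1,\theta)$-fast.
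\end{proof}

\begin{remark}
\begin{enumerate}[(a)]
\item Let $r_k$ equal the right-hand side of \eqref{fast}. The trajectory of Theorem \ref{thm:lower} satisfies $\|x_{k+1}-x_k\|\geq\alpha r_k$ for all $k$. Hence the order $\Phi(t)$ in \eqref{count} is attained as $t\to0$.

\item For $\theta=1$, nontermination also occurs with $\alpha_k=1$, at the cost of one more dimension and a larger condition number. In $\HH\times\mathbb R$, take $Q:=\HH\times\{0\}$ and replace $a_i$ by the unit vector $(\sqrt\alpha\,a_i,\sqrt{1-\alpha})$. Method \eqref{method} with metric projections and $\alpha_k=1$ then reduces to \eqref{rec} with the overrelaxations $r_k/\sqrt\alpha$. These are $(p,1)$-fast with the same $q$.
\end{enumerate}
\end{remark}

Together, the two theorems give the characterization announced in the introduction.

\begin{corollary}\label{cor:iff}
Fix $\HH$, an integer $m\geq1$, $\kappa>1$, $\theta\in(0,1]$ and $r_k\downarrow0$, and define $p$ by \eqref{p}. Consider all instances of \eqref{method} in $\HH$ that have at most $m$ cutters, all of them $\theta$-regular, in which $\varphi_i=1$, the parameters $\alpha_k$ and $\lambda_{i,k}$ are bounded away from zero, and
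\[
 B(z,\rho)\subset C\quad\text{and}\quad\|x_0-z\|<\kappa\rho\qquad\text{for some }z\in Q\text{ and }\rho\geq r_0.
\]
The following statements are equivalent:
\begin{enumerate}[(i)]
\item Every such instance with an active control terminates.
\item Every such instance with a repetitive control and the correction counter terminates.
\item The sequence $\{r_k\}_{k=0}^\infty$ is not $(p,\theta)$-fast.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (iii). By Lemma \ref{lem:basic} with $\gamma=\delta=1$, the sequence $\{\|x_k-z\|\}$ is nonincreasing. Either $p=m$, or $p=\dim\HH$, or $\kappa^2\leq p+1$. In each case, condition (vii) of Theorem \ref{thm:upper} holds, and (i) follows. By Remark \ref{rem:counter}, (i) implies (ii).

If (iii) fails, let $p'\leq p$ be the least positive integer for which $\{r_k\}$ is $(p',\theta)$-fast. Then $p'\leq m$, $p'\leq\dim\HH$ and $p'<\kappa^2$. Theorem \ref{thm:lower}, applied to $p'$, gives a nonterminating instance with a repetitive control and $[k]=k$. Hence (ii) fails.
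\end{proof}

\begin{example}
We work in the setting of Corollary \ref{cor:iff}.
\begin{enumerate}[(a)]
\item Let $\theta=1$ and $r_k:=\exp(-k^{1/j})$, where $j\geq2$ is an integer. Since $r_{k+1}/r_k\to1$, this sequence satisfies the decay condition of \cite[Theorem 3.1]{KRZ21}. Under repetitive control, it guarantees termination if and only if $m<j$, or $\dim\HH<j$, or $\kappa\leq\sqrt j$.
\item Let $r_k:=(k+1)^{-a}$, where $a>0$. For $\theta=1$, termination is always guaranteed. For $\theta<1$, it is guaranteed if and only if $a<1/(1-\theta^p)$. As $p\to\infty$, this range shrinks to $a\leq1$, which is the range covered by \cite[Theorem 4.7]{KRZ20}.
\end{enumerate}
\end{example}

\end{document}
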